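# The Case-Crossover Design without the Rare Outcome Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahn, Hernán, and Robins (2023) proved that the case-crossover Mantel-Haenszel estimator approximates a causal hazard ratio when the effect is transient and constant and the outcome is rare at every level of its unmeasured causes. We show that all three conditions can be dropped if control times are matched to the case time on recent treatment history. For bounded effects and an arbitrary stationary treatment process, we bound the bias relative to an overlap-weighted causal hazard ratio. The bound involves no restriction on the size of the hazards. With $m$ control times and Markov treatment, the bias has order at most $m^{-1/2}$, and at most $m^{-1}$ when effects have finite duration. No method that uses only cases can improve either rate. For serially independent treatment, we also give an observable interval that contains a constant hazard ratio. For practitioners, the conclusion is that a long treatment record can substitute for a rare outcome.

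## 1 Introduction

A case-crossover study (Maclure, 1991) compares a subject's treatment at the time of an event with the same subject's treatment at earlier control times. It needs no data on subjects who stay event-free, and it can remove confounding by unmeasured baseline variables. Mittleman et al. (1993) used it to ask whether exercise triggers myocardial infarction (MI), and we use that study as a running example. Throughout, follow-up ends at the first event.

The counterfactual theory of this design is due to Shahn, Hernán, and Robins (2023), hereafter SHR. Their Theorem 1 says that the Mantel-Haenszel estimator converges to a causal hazard ratio times a factor $\tau\approx1$. Besides excluding post-baseline confounding, it requires that: (a) past treatment does not affect the current hazard; (b) the hazard ratio is constant; (c) the outcome is rare at every level of its unmeasured causes; and (d) time trends and time-modified confounding are absent. SHR regard (c) as unrealistic, since a blood clot, for example, can make MI likely. In two simulations that violate (c), a true ratio of 2 was estimated as 2.8 and as 1.84.

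Here we replace (a) and (b) by a bound on effect sizes, and we remove (c). The estimator is unchanged, but the controls are the $m$ latest times at which the subject had the same recent treatment history as at the event. The price is a long treatment record and a stronger form of (d), namely stationarity within levels of the baseline confounders. We also bound the bias when stationarity fails.

Earlier work on serially dependent treatment concerns a different bias, that of conditional logistic regression (Vines and Farrington, 2001; Kubota et al., 2021). Recent causal analyses of other self-controlled designs use follow-up after the event (Etiévant et al., 2026; Denz et al., 2026). To our knowledge, SHR's theorem remains the strongest causal result for the outcome-censored design.

Several of our ingredients are borrowed. Averaging over recurrences of a recent pattern is the forecasting method of Morvai, Yakowitz, and Algoet (1997). Centering treatment at its propensity follows Robins, Mark, and Newey (1992). Blackwell and Yamauchi (2021) remove baseline confounding by learning subject-specific propensities from long panels, where biases inversely proportional to panel length are familiar (Nickell, 1981). Our difficulty is that a history is seen only because it ended in an event, so the history is itself selected. One step in controlling this selection adapts an argument from adaptive data analysis (Russo and Zou, 2015; Esposito et al., 2019).

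Section 2 describes the cohort and the design, and Section 3 defines the estimand. Section 4 gives the main theorem and matching lower bounds. Section 5 examines strong common causes and time trends, and Section 6 concludes. Proofs are in the appendices.

## 2 Data Generating Process

### 2.1 Notation

Subjects are independent and identically distributed (iid) and are followed over times $0,\ldots,T$. An unobserved variable $V$ contains the baseline confounders. At time $k$, an unobserved cause of outcomes $U_k$ is followed by a binary treatment $A_k$ and then by the event indicator $Y_k$. Overbars denote histories. Let $K$ be the time of the first event, with $K=\infty$ if there is none. The propensity of treatment is
$$e_k=P(A_k=1\mid V,\bar A_{k-1},K\ge k).$$

Given a look-back $W$, the eligible cases are $\mathcal C=\{W<K\le T\}$. We assume $p=P(\mathcal C)>0$ and write $P_{\mathcal C}$ and $E_{\mathcal C}$ for conditioning on $\mathcal C$. The ratio of all events to eligible events is
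$$\kappa=P(K\le T)/p .$$
It can be estimated from event times alone. Sums over $k>W$ end at $T$.

### 2.2 The History-Matched Case-Crossover Design

A *control rule* looks at $\bar A_{k-1}$ and either picks $m$ times in $\{k-W,\ldots,k-1\}$ or discards a case occurring at $k$. We set $I_k=1$ if it picks controls and $I_k=0$ otherwise. Let $\hat e_k$ be the fraction of control times that are treated, with $\hat e_k=0$ if $I_k=0$. Summing over a random sample of $H$ eligible cases gives the usual ratio of discordant pairs,
$$\widehat{IRR}_{MH}=\frac{\sum I_KA_K(1-\hat e_K)}{\sum I_K(1-A_K)\hat e_K}.\tag{1}$$

SHR use *fixed lags*, with controls $k-c_1,\ldots,k-c_m$. The *history-matched* rule has a depth $0\le r<W$ and a cycle length $c\ge1$:

- Put $X_k=(A_{k-r},\ldots,A_{k-1})$. Say that $s<k$ *matches* $k$ if $s\equiv k \pmod c$ and $X_s=X_k$.
- Take as controls the $m$ latest matching times with $s-r\ge k-W$.
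- Discard the case if there are fewer than $m$ such times.

In the MI study we might take $c=24$ and $r=1$. If a patient rested at 1PM and had an MI at 2PM, the controls are 2PM on the last $m$ days on which that patient rested at 1PM. With $r=0$ and $W\ge mc$, the rule reduces to the fixed lags $c,2c,\ldots,mc$.

## 3 A Natural Estimand

Let $Y_k^a$ be the outcome at $k$ had $A_k$ been set to $a$, with earlier treatments left as observed. SHR consider trials that randomize treatment at a single time $k$ among subjects still at risk. We pool these trials:
$$\beta^*=\frac{\sum_{k>W}E[1\{K\ge k\}\,e_k(1-e_k)\,Y_k^1]}{\sum_{k>W}E[1\{K\ge k\}\,e_k(1-e_k)\,Y_k^0]}.\tag{2}$$

Both arms refer to the same weighted population of person-times, so $\beta^*$ is a causal contrast even when effects are heterogeneous or delayed. The weights are the overlap weights of Li, Morgan, and Zaslavsky (2018). SHR found them in a two-group example with a rare outcome and iid treatment. If current treatment always multiplies the hazard by $\beta$, then $\beta^*=\beta$.

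## 4 Derivation of Bounds on the Limit of the Case-Crossover Estimator

### 4.1 Assumptions

Our first three assumptions hold in SHR's causal model. For all $k$ and $a$:
$$\textbf{Consistency: } Y_k=Y_k^{A_k}\text{ when }K\ge k.\tag{3}$$
$$\textbf{Sequential Exchangeability: } A_k\perp (Y_k^a,\bar U_k)\mid V,\bar A_{k-1},K\ge k.\tag{4}$$
$$\textbf{Exogenous Common Causes: } U_k\perp \bar A_{k-1}\mid V,\bar U_{k-1},K\ge k.\tag{5}$$

Write $Z=(V,\bar U_T)$ and
$$\lambda_{zk}(\bar a_k)=P(Y_k^{a_k}=1\mid v,\bar u_k,\bar a_{k-1},K\ge k).$$
By (3)–(5) and the chain rule, the data through time $K$ can be generated in three steps. First draw $V$, and draw $\bar U_T$ from its event-free transition probabilities. Next, independently of $\bar U_T$ given $V$, draw $\bar A_T$ from the law $\mu_V$ with transition probabilities $e_k$. Finally draw $K$ according to
$$P(K=k\mid Z,\bar A_T)=\lambda_{Zk}(\bar A_k)S_k,\qquad S_k=\prod_{0\le j<k}\{1-\lambda_{Zj}(\bar A_j)\}.\tag{6}$$
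We work with this construction, fix versions of the conditional probabilities in it, and write $E_v$ for expectation under $\mu_v$.

In this notation, SHR's conditions (a) and (b) are
$$\lambda_{zk}(\bar a_k)=\beta^{a_k}\lambda^0_{zk}.\tag{7}$$
Their condition (c), and the consequence of (d) used in their proof, are
$$S_{T+1}\ge1-\epsilon\ \text{ always},\qquad \sum_{k>W}E\big[P(Y^0_k=1\mid V,K\ge k)\,E_V(A_k-\hat e_k)\big]=0.\tag{8}$$
Here we read their rare outcome condition as a bound $\epsilon<1$ on cumulative risk, and their treatment probabilities as referring to $\mu_v$.

In place of (7) we assume, for some $B\ge1$,
$$\textbf{Bounded Effects: } \max_{\bar a_k}\lambda_{zk}(\bar a_k)\le B\min_{\bar a_k}\lambda_{zk}(\bar a_k)\text{ for all }z,k.\tag{9}$$
Condition (7) implies (9) with $B=\max(\beta,1/\beta)$. Under (9), exercise may harm some patients and protect others, its effects may be delayed indefinitely, and a clot may make MI certain. The analyst does not need to know $B$.

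In place of (8) we assume
$$\textbf{Stationary Treatment: }\text{each }\mu_v\text{ extends to a law on }\{0,1\}^{\mathbb Z}\text{ invariant under a shift by }c.\tag{10}$$
Each subject may have a different daily routine and any pattern of serial dependence. The extension, taken measurable in $v$, is only a mathematical device. The estimator uses no data from before baseline.

Under (10), define $e_k^\infty=\mu_v(A_k=1\mid A_j,\,j<k)$ and $e_k^{(r)}=\mu_v(A_k=1\mid X_k)$. The dependence that matching misses is measured by
$$\eta_r(v)=\max_kE_v|e_k^\infty-e_k^{(r)}|,\qquad \eta_r=E[\eta_r(V)\mid K\le T].$$
By martingale convergence, $\eta_r(v)\to0$ as $r\to\infty$ for every $v$. It equals zero for Markov treatment of order at most $r$.

Our faster rate needs one more condition. For some $\gamma>0$ and all $v,z,k$:
$$\textbf{Finite Memory: } e_k^\infty=e_k^{(r)}\in[\gamma,1-\gamma],\text{ and }\lambda_{zk}(\bar a_k)\text{ does not depend on }a_j\text{ for }j<k-r.\tag{11}$$
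This does not restrict the memory of $\bar U$.

### 4.2 The limit of the Mantel-Haenszel estimator

Define
$$p_{10}=E_{\mathcal C}[I_KA_K(1-\hat e_K)],\qquad p_{01}=E_{\mathcal C}[I_K(1-A_K)\hat e_K],$$
$$p^*_{10}=E_{\mathcal C}[A_K(1-e_K)],\qquad p^*_{01}=E_{\mathcal C}[(1-A_K)e_K],$$
and
$$\Delta=|p_{10}-p_{10}^*|+|p_{01}-p_{01}^*|,\qquad\omega=\min(p^*_{10},p^*_{01}),\qquad q=\sup_{v,\,k>W}\mu_v(I_k=0).$$

The quantity $\omega$ measures overlap among cases. Under (9), given $Z$, $K$ and past treatment, a case is treated with probability at least $e_K/B$ and untreated with probability at least $(1-e_K)/B$. Hence $\omega\ge E_{\mathcal C}[e_K(1-e_K)]/B$, which is at least $\gamma(1-\gamma)/B$ under (11).

**Theorem 1.** *Assume (3)–(5) and $\omega>0$.*

*(i) For any control rule with $p_{01}>0$, $\widehat{IRR}_{MH}\overset{p}{\to}\beta^*\tau$ as $H\to\infty$, where $\tau=(p_{10}/p_{10}^*)/(p_{01}/p^*_{01})$. If $\Delta<\omega$, then $p_{01}>0$ and*
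$$1-\Delta/\omega\le\tau\le(1-\Delta/\omega)^{-1}.\tag{12}$$

*(ii) Under Bounded Effects (9) and Stationary Treatment (10), the history-matched rule satisfies*
$$\Delta\le\sqrt{\frac{\log(2B\kappa)}{2m}}+B\kappa\,(2\eta_r+q),\qquad q\le\frac{mc\,2^r}{W-r}.\tag{13}$$

*(iii) Suppose, in addition to the conditions of (ii), that Finite Memory (11) holds and*
$$W\ge r+(r+c)\lceil 2m\gamma^{-r}\rceil.\tag{14}$$
*Then*
$$\Delta\le\frac{3(r+1)B}{\gamma^{2r+1}}\cdot\frac{1+\log(B\kappa)}{m}.\tag{15}$$

*(iv) For fixed lags with $p_{01}>0$, conditions (7) and (8) imply $\beta^*=\beta$ and $|\tau-1|/(\tau+1)\le(1-\epsilon)^{-2}-1$.*

Part (iv) is SHR's conclusion with an explicit error. The improvement lies in parts (ii) and (iii), which hold however large the hazards are.

For example, take $r=\lfloor\frac13\log_2W\rfloor$ and $m=\lfloor W^{1/3}\rfloor$, and fix the law of $V$ and the stationary laws $\mu_v$. By (13) and dominated convergence, $\tau\to1$ as $W\to\infty$. The convergence is uniform over all $T$ and all outcome processes for which $B$, $\kappa$, $1/\omega$ and $P(K\le T\mid V)/P(K\le T)$ obey a common bound. No mixing condition is needed.

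Each case contributes a number in $[0,1]$ to each sum in (1). So when $\omega$ is bounded away from zero and $\Delta\le\omega/2$, the total error is $O_p(H^{-1/2}+\Delta)$, even if $m$ grows with $H$.

### 4.3 The best rates attainable from cases

By the *case law* we mean $P(K\le T)$ together with the distribution of $(K,\bar A_K)$ given $K\le T$. It includes the full treatment histories of all cases, eligible or not.

**Theorem 2.** *Let $W\ge1$. In each of the following settings there are two processes with the same case law. Both satisfy (3)–(5), (9) and (10), and both have iid treatment given $V$.*

*(a) We have $T=W+1$, $B=2$, $\kappa=1$ and $\omega\ge1/12$. The two hazard ratios are constant and differ by $1/(12\sqrt{W+4})$.*

*(b) We have $T=2W+1$ and $B=5/2$, and $\kappa$ is any given number in $[3,\,1+e^{(W+1)/4}]$. Both processes satisfy (7), and both satisfy (11) with $r=0$ and $\gamma=4/9$. The two hazard ratios differ by at least $\log(\kappa-1)/(W+1)$.*

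A case-only estimator has the same distribution under both members of a pair. Its limit therefore misses one of the two ratios by at least half their difference.

Conversely, take $r=0$, $c=1$ and $m=\lfloor W/2\rfloor$, so that $\eta_r=q=0$, and truncate (1) to $[1/B,B]$. Theorem 1 bounds its asymptotic bias by a constant times $W^{-1/2}$ in setting (a) and by a constant times $(\log\kappa)/W$ in setting (b). Both rates are thus optimal, including the logarithm in (15).

## 5 Analysis of remaining sources of bias

### 5.1 Strong common causes of the outcome

Consider a simplified form of SHR's first simulation. A subject has at most one clot, which lasts for two consecutive times in $(W,T]$. The untreated hazard is $.45$ during the clot and zero otherwise, and $\beta=2$. Treatment is a stationary Markov chain with mean $1/2$ and lag-one correlation $\rho\in(-1,1)$. The chance of surviving the clot's first period is $.55$ if untreated, $.1$ if treated, and $.325$ on average.

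With $\rho=0$ and fixed lags $1,\ldots,m$, the limit of (1) is
$$2\,\frac{m+.55+.325(m-1)}{m+.1+.325(m-1)}=2\,\frac{53m+9}{53m-9}.$$
This is $2.82$ for $m=1$, in agreement with SHR, and $2.07$ for $m=10$.

With $\rho\ne0$, adding fixed lags does not remove the bias. As $m$ and $W$ grow, $\hat e_K\to1/2$, so the limit tends to the odds of treatment at the event:
$$2\,\frac{1+.325-.225\rho}{1+.325+.225\rho}.$$
This is $1.52$ when $\rho=.8$. Matching therefore cannot be omitted from Theorem 1.

For a cause as brief as this clot, a single matched control is enough.

**Proposition 1.** *Assume (3)–(5), (7) and (10), and put $B=\max(\beta,1/\beta)$. Suppose that for each $z$ the set $\{k:\lambda_{zk}^0>0\}$ lies within $r+1$ consecutive times. Then, for every $m\ge1$, the history-matched rule satisfies $|p_{10}-\beta p_{01}|\le B^2\kappa q$.*

In the example, $r=m=1$ removes all bias as $W\to\infty$.

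When treatments are serially independent, the bias can be bounded from the data, whatever the duration of the common causes.

**Proposition 2.** *Assume (3)–(5) and (7), and use fixed lags with $p_{01}>0$. Suppose that under each $\mu_v$ the treatments are independent and $E_vA_{k-c_l}=E_vA_k$ for all $l$ and $k>W$. Let $\alpha=P(A_K=1\mid K\le T)$. Then $\beta$ lies between*
$$\frac{p_{10}}{p_{01}}\qquad\text{and}\qquad\frac{p_{10}+\kappa\alpha(1-\alpha)/m}{p_{01}+\kappa\alpha(1-\alpha)/m}.$$

Suppose a study records every event, with $H_1$ occurring under treatment and $H_0$ under no treatment. To estimate the second endpoint, add $H_1H_0/(H_1+H_0)$ to both counts of discordant pairs. In the example with $\rho=0$, the population interval is $[1.70,2.82]$ for $m=1$ and $[1.94,2.07]$ for $m=10$.

### 5.2 Time trends in treatment

Exact stationarity can be replaced by a bound on drift within the look-back window.

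**Proposition 3.** *Assume (3)–(5), (9), (14), and $\gamma\le e_k\le1-\gamma$ for all $k$. Use the history-matched rule, and suppose that $|e_s-e_k|\le\zeta$ whenever $s$ is a control time for $k$. Then*
$$\Delta\le\sqrt{\frac{\log(2B\kappa W)}{2m}}+\zeta+B\kappa\,2^re^{-m/4}.$$

The drift may differ between subjects and may be associated with their risk. Time-modified confounding is therefore allowed, at a cost of $\zeta$.

## 6 Discussion

Control times serve to estimate a subject's propensity of treatment at the moment of the event. Survival distorts that estimate, and a rare outcome is one way to keep the distortion small. Our results provide another. The hazard accumulated before a first event has an exponential tail however common the outcome is, and history matching spreads its influence over $m$ controls. Once the propensity is estimated well, transience and homogeneity are no longer needed for a causal interpretation.

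Some limits remain. Post-baseline confounding is still excluded. The estimand is the immediate effect of current treatment, so it does not describe a sustained regime. Our constants grow exponentially in $r$ and have not been optimized. When treatment is almost determined by its past, as with very short time bins, $\omega$ is small and the bounds are weak. Theorem 2 concerns case-only data and says nothing about full cohorts.

The design is best suited to studies with long routine records of treatment, such as those from activity monitors. In those studies we suggest using many controls and matching them on as much recent history as plausibly affects current treatment or current risk.

## Appendix 1: Proof of Theorem 1

### Part (i)

The sampled cases are iid from $P_{\mathcal C}$, so (1) converges in probability to $p_{10}/p_{01}$. By (3) and (4),
$$p\,p^*_{10}=\sum_{k>W}E[1\{K\ge k\}Y_k^1A_k(1-e_k)]=\sum_{k>W}E[1\{K\ge k\}Y^1_ke_k(1-e_k)].$$
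Likewise, $p\,p_{01}^*$ is the denominator of (2). Hence $p^*_{10}/p^*_{01}=\beta^*$, and the limit is $\beta^*\tau$.

Write $\tau=(1+x)/(1+y)$, where $x=p_{10}/p^*_{10}-1$ and $y=p_{01}/p^*_{01}-1$. Then $|x|+|y|\le\Delta/\omega$. Since $(1+|x|)(1-|x|-|y|)\le1-|y|$, the upper bound in (12) follows. Exchanging $x$ and $y$ gives the lower bound.

The definitions also give, for any control rule,
$$\Delta\le E_{\mathcal C}\big[I_K|\hat e_K-e_K|\big]+P_{\mathcal C}(I_K=0).\tag{16}$$

### Three lemmas

Let $A$ denote the whole treatment path, taken to be two-sided when (10) holds. Put $\ell_{zk}=\min_{\bar a_k}\lambda_{zk}(\bar a_k)$ and $L_{zk}=\sum_{0\le j<k}\ell_{zj}$.

**Lemma 1.** *Assume (9).*

*(a) If $g_k(v,A)\ge0$ and $E_vg_k\le G(v)$ for all $k>W$, then $E_{\mathcal C}g_K\le B\kappa\,E[G(V)\mid K\le T]$.*

*(b) If $M_k(v,A)$ satisfies $E_ve^{t|M_k|}\le De^{t^2m/8}$ for all $v$, $k>W$ and $t>0$, then $E_{\mathcal C}|M_K|\le\sqrt{m\log(DB\kappa)/2}$.*

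*(c) $E_{\mathcal C}L_{ZK}\le1+\log(B\kappa)$.*

*Proof.* Let $f_{zk}=\ell_{zk}\prod_{j<k}(1-\ell_{zj})$. By (6) and (9),
$$P(K=k\mid Z=z,A)\le Bf_{zk},\qquad \sum_{k=0}^Tf_{zk}=1-\prod_{j=0}^T(1-\ell_{zj})\le P(K\le T\mid Z=z).$$
Given $Z$, the path $A$ has law $\mu_V$. Therefore $p\,E_{\mathcal C}g_K\le B\,E[G(V)P(K\le T\mid Z)]$, which is (a).

Jensen's inequality and (a) give $tE_{\mathcal C}|M_K|\le\log(DB\kappa)+t^2m/8$. Dividing by $t$ and minimizing proves (b).

For (c), let $k_0$ be the first $k\le T$ with $L_{zk}>x$, if there is one. Then
$$\sum_{k=k_0}^Tf_{zk}=\prod_{j<k_0}(1-\ell_{zj})\Big\{1-\prod_{j=k_0}^T(1-\ell_{zj})\Big\}\le e^{-x}P(K\le T\mid Z=z).$$
Thus $P_{\mathcal C}(L_{ZK}>x)\le\min(1,B\kappa e^{-x})$. Integrate over $x>0$. ∎

Under (10), fix $v$ and $k$. Let $\sigma_1>\sigma_2>\cdots$ be all the times in $\mathbb Z$ that match $k$. Let $k=\sigma_0^+<\sigma_1^+<\cdots$ be the times $s\ge k$ with $s\equiv k\pmod c$ and $X_s=X_k$. Both sequences are almost surely infinite by Poincaré recurrence. The next lemma is classical (Kac, 1947; see also Morvai et al., 1997).

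**Lemma 2.** *Under $\mu_v$, the path $(A_{\sigma_l+j})_{j\in\mathbb Z}$ has the same law as $(A_{k+j})_{j\in\mathbb Z}$. Moreover, $E_v[A_{\sigma_l}\mid X_k]=e^{(r)}_k$ and $E_v(k-\sigma_l)\le lc2^r$.*

*Proof.* Let $F$ be a measurable set of paths. Shifting by $ic$ gives
$$\mu_v\{(A_{\sigma_l+j})_j\in F,\ \sigma_l=k-ic\}=\mu_v\{(A_{k+j})_j\in F,\ \sigma_l^+=k+ic\}.$$
Summing over $i$ proves the first claim. The second follows because $X_{\sigma_l}=X_k$.

By the same shift, $\mu_v(X_k=x,\ \sigma_1<k-ic)$ is the probability that $x$ first appears in the sequence $X_k,X_{k+c},\ldots$ at time $k+ic$. These probabilities sum over $i\ge0$ to at most one. Summing over $x$ gives $E_v(k-\sigma_1)\le c2^r$. By the first claim, each gap $\sigma_{l-1}-\sigma_l$ has the law of $k-\sigma_1$. ∎

**Lemma 3.** *If $\gamma\le e_k\le1-\gamma$ for all $k$ and (14) holds, then $q\le2^re^{-m/4}$. Stationarity is not required.*

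*Proof.* Let $b\le r+c$ be the least positive multiple of $c$ with $b\ge r$, and let $n=\lceil2m\gamma^{-r}\rceil$. The blocks $X_{k-b},\ldots,X_{k-nb}$ are disjoint and lie in the window. Given all earlier treatments, each equals a fixed $x$ with probability at least $\gamma^r$.

The number of blocks equal to $x$ therefore stochastically dominates a binomial variable with mean $n\gamma^r\ge2m$. By Chernoff's bound, that variable is at most half its mean with probability at most $e^{-n\gamma^r/8}\le e^{-m/4}$. Take a union bound over the $2^r$ values of $x$. ∎

### Part (ii)

We have $I_k=0$ exactly when $k-\sigma_m>W-r$. Lemma 2 and Markov's inequality give the bound on $q$.

Let $\tilde e_k=m^{-1}\sum_{l=1}^mA_{\sigma_l}$, which equals $\hat e_k$ when $I_k=1$. Since $e^{(r)}_{\sigma_l}=e_k^{(r)}$,
$$\tilde e_k-e_k=\frac{M_k}{m}+\frac1m\sum_{l=1}^m\big(e^\infty_{\sigma_l}-e^{(r)}_{\sigma_l}\big)+\big(e_k^{(r)}-e_k\big),\qquad M_k=\sum_{l=1}^m\big(A_{\sigma_l}-e^\infty_{\sigma_l}\big).\tag{17}$$

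Recenter the path at $\sigma_m$. By Lemma 2, $M_k$ has the law of $\sum_{l=0}^{m-1}(A_{\sigma^+_l}-e^\infty_{\sigma^+_l})$. The event $\{\sigma_l^+=s\}$ depends only on treatments before $s$, so the summands are successive conditionally centered Bernoulli variables. A centered Bernoulli variable has moment generating function at most $e^{t^2/8}$ (Hoeffding, 1963). Hence $E_ve^{t|M_k|}\le2e^{t^2m/8}$, and Lemma 1(b) gives
$$E_{\mathcal C}|M_K|/m\le\sqrt{\log(2B\kappa)/(2m)}.$$

By Lemma 2, the second term of (17) has mean absolute value at most $\eta_r(v)$ under $\mu_v$. So does the third, because $e_k-e_k^{(r)}=E_v[e_k^\infty-e_k^{(r)}\mid\bar A_{k-1}]$ for $k\ge r$. By Lemma 1(a), these two terms contribute at most $2B\kappa\eta_r$, and $P_{\mathcal C}(I_K=0)\le B\kappa q$. Substituting in (16) proves (13).

### Part (iii)

The fluctuations of $\tilde e_K$ have order $m^{-1/2}$, so (16) is too crude here. We bound a conditional mean instead.

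Fix $z$ and $k>W$, and abbreviate $\mu=\mu_v$. Under (11), $M=\sum_{l=1}^m(A_{\sigma_l}-e_k)$ equals $m(\tilde e_k-e_k)$. Let $\Xi_j=(A_{j-r},\ldots,A_j)$, which is a Markov chain under $\mu$ with transition kernels $P_j$. For $j\ge0$, the survival factor $w_j=1-\lambda_{zj}(\bar A_j)$ is a function of $\Xi_j$.

Let $Q_j$ have density proportional to $\prod_{i=0}^jw_i$ with respect to $\mu$, with $Q_j=\mu$ for $j<0$. Then $Q=Q_{k-1}$ is the law of treatment given $Z=z$ and $K\ge k$. We may ignore pairs $(z,k)$ for which survival to $k$ is impossible.

*Step 1: the total effect of survival on the block distributions.* Let $\nu_j$ and $\pi_j$ be the laws of $\Xi_j$ under $Q_j$ and $\mu$. Put $\delta_j=\|\nu_j-\pi_j\|$, where $\|\cdot\|$ is the largest absolute mass of a set. For $j<0$, $\delta_j=0$.

For $j\ge0$, $\nu_j$ is $\nu_{j-1}P_j$ reweighted by $w_j$, and $1-B\ell_{zj}\le w_j\le1$. Hence $\nu_j\ge(1-B\ell_{zj})\nu_{j-1}P_j$ pointwise, and so $\|\nu_j-\nu_{j-1}P_j\|\le B\ell_{zj}$. Telescoping gives
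$$\nu_j-\pi_j=\sum_{i=0}^j(\nu_i-\nu_{i-1}P_i)P_{i+1}\cdots P_j .$$

From any state, $r+1$ steps lead to the all-zero block with probability at least $\gamma^{r+1}$. Those steps therefore contract differences of probability measures by the factor $1-\gamma^{r+1}$. Summing the resulting geometric series,
$$\sum_{j<k}\delta_j\le(r+1)\gamma^{-r-1}BL_{zk}.\tag{18}$$

*Step 2: backward transition probabilities.* Let $\mathcal G_t$ be generated by $A_t,\ldots,A_{k-1}$. Fix $t\le k-r-1$, and put $j=t+r$ and $y=(A_{t+1},\ldots,A_j)$.

For $j<i<k$, both $w_i$ and the transition probability of $A_i$ are $\mathcal G_{t+1}$-measurable. They cancel in Bayes' formula, leaving
$$Q(A_t=1\mid\mathcal G_{t+1})=\nu_j(1\mid y),\qquad \mu(A_t=1\mid\mathcal G_{t+1})=\pi_j(1\mid y).$$
Whenever $\nu_j(y)>0$,
$$\pi_j(y)\{\nu_j(1\mid y)-\pi_j(1\mid y)\}=\nu_j(1\mid y)\{\pi_j(0,y)-\nu_j(0,y)\}-\nu_j(0\mid y)\{\pi_j(1,y)-\nu_j(1,y)\}.$$
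The right side is at most $\delta_j$ in absolute value, and $\pi_j(y)\ge\gamma^r$. Thus, $Q$-almost surely,
$$|Q(A_t=1\mid\mathcal G_{t+1})-\mu(A_t=1\mid\mathcal G_{t+1})|\le\gamma^{-r}\delta_{t+r}.\tag{19}$$

*Step 3: a martingale with increments of range at most one.* For $t\le k-r$, put $R_t=E_\mu[M\mid\mathcal G_t]$. Lemma 2 gives $R_{k-r}=0$. We claim that, on each atom of $\mathcal G_{t+1}$ with $t<k-r$, the two possible values of $R_t$ differ by at most one.

The atom determines the matching times $\sigma_1,\ldots,\sigma_i$ that exceed $t+r$, where possibly $i=0$. It also determines the treatments at those times.

Now let $l\ge i+2$. For each $s\le t+r$, the event $\{\sigma_{l-1}=s\}$ belongs to $\mathcal G_{s-r}$, which contains $\mathcal G_t$. On this event, $A_{\sigma_l}$ is the treatment at the latest time matching $s$, a function of treatments before $s$. By the Markov property, the mean of that function given $\mathcal G_{s-r}$ equals its mean given $X_s$. By Lemma 2 this is $e_s^{(r)}=e_k$. Summing over $s$ shows that $E_\mu[A_{\sigma_l}-e_k\mid\mathcal G_t]=0$ on the atom.

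So the only term of $R_t$ that can vary with $A_t$ is $E_\mu[A_{\sigma_{i+1}}\mid\mathcal G_t]$, which lies in $[0,1]$. This proves the claim.

*Step 4: summation.* Given $\mathcal G_{t+1}$, the increment $R_t-R_{t+1}$ has mean zero under $\mu$. By Step 3 and (19), its conditional mean under $Q$ is at most $\gamma^{-r}\delta_{t+r}$ in absolute value.

As $t\to-\infty$, $R_t\to M$ boundedly and $\mu$-almost surely, hence also $Q$-almost surely. Summing the increments and using (18),
$$|E_Q[M\mid X_k]|\le(r+1)\gamma^{-2r-1}BL_{zk}.\tag{20}$$

By (6) and (11), the treatments before $k$ have law $Q(\cdot\mid X_k)$ given $Z=z$, $K=k$, $X_k$ and $A_k$. Let $\tilde p_{10}$ and $\tilde p_{01}$ be defined like $p_{10}$ and $p_{01}$, with $\tilde e_K$ in place of $\hat e_K$ and with $I_K$ omitted. Then (20) and Lemma 1(c) give
$$|\tilde p_{10}-p^*_{10}|+|\tilde p_{01}-p^*_{01}|\le E_{\mathcal C}\big|E[\tilde e_K-e_K\mid Z,K,X_K,A_K]\big|\le\frac{(r+1)B}{\gamma^{2r+1}}\cdot\frac{1+\log(B\kappa)}m .$$

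It remains to account for discarded cases. We use Lemmas 1(a) and 3, and the inequality $\min(1,e^{a-x})\le(1+a)/x$ for $a\ge0$ and $x>0$:
$$|p_{10}-\tilde p_{10}|+|p_{01}-\tilde p_{01}|\le P_{\mathcal C}(I_K=0)\le\min(1,B\kappa2^re^{-m/4})\le\frac{4(r+1)\{1+\log(B\kappa)\}}{m}.$$
Since $\gamma\le1/2$, we have $4\le2B\gamma^{-2r-1}$. Adding the last two displays proves (15).

### Part (iv)

Condition (7) gives $\beta^*=\beta$. Because $1-\epsilon\le S_k\le1$,
$$P(Y_k^0=1\mid V,K\ge k)=\frac{E[\lambda^0_{Zk}S_k\mid V]}{E[S_k\mid V]}=b_{Vk}E[\lambda^0_{Zk}\mid V]$$
for some $b_{Vk}\in[1-\epsilon,(1-\epsilon)^{-1}]$. As $A$ and $Z$ are independent given $V$, (8) says that $\sum_{k>W}E[\lambda_{Zk}^0b_{Vk}(A_k-\hat e_k)]=0$. Using (6) and subtracting this zero,
$$p\,(p_{10}/\beta-p_{01})=\sum_{k>W}E\big[\lambda^0_{Zk}S_k(1-b_{Vk}/S_k)(A_k-\hat e_k)\big].$$
Also by (6),
$$p\,(p_{10}/\beta+p_{01})=\sum_{k>W}E\big[\lambda^0_{Zk}S_k|A_k-\hat e_k|\big].$$
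The ratio of the left sides is $(\tau-1)/(\tau+1)$, and $|1-b_{Vk}/S_k|\le(1-\epsilon)^{-2}-1$. ∎

## Appendix 2: Proof of Theorem 2

Neither construction needs $\bar U$.

**(a)** Let $V$ be uniform on $(0,1)$, and let treatments be iid Bernoulli$(V)$ given $V$. All hazards before $T=W+1$ are zero. Put $x=1/(12\sqrt{W+4})$. In the first process, the hazard at $T$ is $(1+x)^{a_T}/2$.

Given $\sum_{j<T}A_j=s$, the law of $V$ is Beta$(s+1,T-s+1)$. Call its mean $v_s$. Its variance is $v_s(1-v_s)/(W+4)$. In the second process, the hazard at $T$ is $g(v,s)/2$, where
$$g(v,s)=1+xv_s+t_s\big[1\{v>v_s\}-P(V>v_s\mid s)\big],\qquad t_s=\frac{x\,v_s(1-v_s)}{E[(V-v_s)_+\mid s]}.$$
This does not involve $a_T$, so the two hazard ratios are $1+x$ and $1$. Direct calculation gives
$$E[Vg\mid s]=(1+x)v_s,\qquad E[(1-V)g\mid s]=1-v_s .$$
Hence $P(K=T,\bar A_T=\bar a_T)$ is the same in both processes for every $\bar a_T$.

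We next bound $g$. For $a,b\ge1$, the kurtosis of Beta$(a,b)$ is
$$3+\frac{6\{(a-b)^2(a+b+1)-ab(a+b+2)\}}{ab(a+b+2)(a+b+3)}\le3+\frac{6(a-b)^2}{ab(a+b+3)}\le9 .$$
Hölder's inequality gives $E|\xi|\ge(E\xi^2)^{3/2}(E\xi^4)^{-1/2}$. Applied to $\xi=V-v_s$, it shows that $E[(V-v_s)_+\mid s]$ is at least one sixth of the standard deviation. Therefore $t_s\le3x\sqrt{W+4}=1/4$.

In both processes, all hazards at $T$ thus lie in $[3/8,3/4]$. So (9) holds with $B=2$, and $\omega\ge E[V(1-V)]/2=1/12$.

**(b)** Put $x=\log(\kappa-1)/(W+1)\le1/4$ and $\lambda=\frac23(1-e^{-x})\le1/6$. In the first process, treatments are fair coin flips and the hazard is $2^{a_k}\lambda$ at every time.

Each period is survived with probability $e^{-x}$. With $u=e^{-x(W+1)}$, the ratio of all events to eligible events is $(1-u^2)/(u-u^2)=\kappa$. Given $K=k$, the treatments $A_0,\ldots,A_k$ are independent. The last has mean $2/3$, and the others have mean
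$$\pi=\frac{1-2\lambda}{2-3\lambda}\in[4/9,\,1/2].$$

In the second process, let $V$ have the law that $K$ has in the first, and let treatments be iid Bernoulli$(\pi)$. The hazard is zero except at time $k=V$, where it equals $(\beta')^{a_k-1}$ with
$$\beta'=\frac{2(1-\pi)}{\pi}=2+\frac{2\lambda}{1-2\lambda}\le\frac52 .$$

The probability of an event is the same for every finite $V$, so the law of $K$ given $K\le T$ is unchanged. Given $K=k$, the treatments are again independent, the last with odds $2$ and the others with mean $\pi$. Adding subjects with zero hazard to the first process makes $P(K\le T)$ agree as well. Finally,
$$\beta'-2\ge2\lambda\ge\tfrac43x(1-x/2)\ge x.\qquad∎$$

## Appendix 3: Proofs of Propositions 1–3

**Proposition 1.** Define $\tilde p_{10}$ and $\tilde p_{01}$ as in Appendix 1. By (6) and (7),
$$p\,(\tilde p_{10}/\beta-\tilde p_{01})=\sum_{k>W}E[\lambda^0_{Zk}S_k(A_k-\tilde e_k)].$$
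When $\lambda^0_{zk}>0$, all hazards before $k-r$ vanish, so $S_k$ is a function of $z$ and $X_k$. Lemma 2 gives $E_v[A_k-\tilde e_k\mid X_k]=0$. Hence $\tilde p_{10}=\beta\tilde p_{01}$. By Lemma 1(a), both $\tilde p_{10}-p_{10}$ and $\tilde p_{01}-p_{01}$ lie in $[0,B\kappa q]$, and the bound follows. ∎

**Proposition 2.** Fix $z$. Write $\pi_j=E_vA_j$ and $\lambda_j=\lambda^0_{zj}$. The hazard averaged over treatment, and the probability that a case at $j$ is treated, are
$$h_j=\lambda_j(1-\pi_j+\beta\pi_j),\qquad \alpha_j=\frac{\beta\pi_j}{1-\pi_j+\beta\pi_j}.$$

For a case time $k$ and one of its controls $s$, let $G=\pi_k(1-\pi_k)\prod_{j<k,\,j\ne s}(1-h_j)$. This pair contributes $G\beta\lambda_k(1-\lambda_s)$ to $mp\,p_{10}$ and $G\lambda_k(1-\beta\lambda_s)$ to $mp\,p_{01}$. Adding $G\beta\lambda_k\lambda_s$ to both makes the first contribution $\beta$ times the second. Since $\pi_s=\pi_k$, the added amount is
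$$G\beta\lambda_k\lambda_s=\alpha_s(1-\alpha_s)\,P(K=s\mid Z=z)\;h_k\prod_{s<j<k}(1-h_j).$$

The factors $h_k\prod_{s<j<k}(1-h_j)$ sum over $k>s$ to at most one. After summing over pairs and averaging over $Z$, the total added is at most
$$E[1\{K\le T\}\alpha_K(1-\alpha_K)]\le P(K\le T)\,\alpha(1-\alpha),$$
by Jensen's inequality. Thus $\beta=(p_{10}+\xi)/(p_{01}+\xi)$ for some $\xi\in[0,\kappa\alpha(1-\alpha)/m]$. This ratio is monotone in $\xi$. ∎

**Proposition 3.** Fix $v$ and $k$. For each $s\in[k-W+r,\,k-1]$, consider the times $j\in[s,T]$ with $j\equiv s\pmod c$ and $X_j=X_s$. Let $M^{(s)}$ be the sum of $A_j-e_j$ over the first $m$ such times, or over all of them if there are fewer. Whether $j$ is included depends only on earlier treatments, so $E_ve^{t|M^{(s)}|}\le2e^{t^2m/8}$ as in Appendix 1.

Let $M_k$ be the sum of $A_j-e_j$ over the control times, with $M_k=0$ if $I_k=0$. When $I_k=1$, it equals $M^{(s)}$ for the earliest control $s$. Hence $E_ve^{t|M_k|}\le2We^{t^2m/8}$. Also $I_k|\hat e_k-e_k|\le|M_k|/m+\zeta$. In (16), bound the first term by Lemma 1(b) with $D=2W$, and the second by Lemmas 1(a) and 3. ∎
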